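# Query-Optimal Learning of Equilibria in Low-Rank Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-agent learning, payoffs are obtained by simulating one action profile at a time. A common way to save simulations is to assume low-rank payoffs and complete the table. Completion requires incoherence, and without it even a rank-one table cannot be recovered from a small fraction of its entries. We determine how many payoff queries an equilibrium requires when low rank is the only structural assumption. For a fixed number $m$ of players, $n$ actions each, and multilinear rank $r$, the query complexity of Nash equilibrium is $\Theta(\min\{nr^m,n^m\})$. The upper bound is deterministic and gives an exact equilibrium. The lower bound allows randomization and error inverse-polynomial in $r$. Two-player zero-sum games are strictly easier at that accuracy: $O(nr\log(2r/\varepsilon))$ queries give an $\varepsilon$-equilibrium, and $\Omega(nr)$ are necessary. The same method finds coarse correlated equilibria of general games. With noisy payoffs and fixed rank, $\widetilde O(n/\varepsilon^2)$ samples suffice for an $\varepsilon$-Nash equilibrium.

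**Keywords:** payoff queries; Nash equilibrium; low-rank tensors; adaptive sampling; cutting planes

## 1 Introduction

Classical algorithms for games take the payoff table as their input. In multi-agent learning, the table must be measured. An action may be a trained policy or a bidding rule, and each entry requires a simulation. With $m$ players and $n$ actions each, there are $n^m$ profiles. Even in two-player zero-sum games, an accurate equilibrium can require a constant fraction of them (Fearnley et al. 2015, Fearnley and Savani 2016).

Large action sets often differ in only a few latent traits, which motivates low-rank models of competition (Balduzzi et al. 2018). One can then complete the table from a sample and solve the completed game (Du et al. 2021). The guarantees for completion assume incoherence, meaning that no trait is concentrated on a few actions. This excludes a natural feature of games: a specialized strategy that exploits a single opponent. A table with one nonzero entry has rank one, yet locating that entry takes $\Omega(n^m)$ queries.

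A learner that wants an equilibrium may not need to locate it. This leads to our question:

$$\textit{How many payoff queries does an equilibrium require when only the rank is bounded?}$$

To our knowledge, this was unanswered even for two players. We give four results.

First, a deterministic algorithm finds an exact Nash equilibrium with $O(nr^m)$ queries. It needs no incoherence, no bound on singular values, and no knowledge of $r$.

Second, this bound is optimal up to a constant for all $n$ and $r$, until it reaches the size of the table. For two players, $\Omega(n^2)$ queries are already necessary at rank $\sqrt n$, where the game has only $O(n^{3/2})$ parameters.

Third, an $\varepsilon$-coarse correlated equilibrium takes $O(nr\log(2r/\varepsilon)+r^m)$ queries. For zero-sum games and $\varepsilon<1/(4r)$, this is optimal up to the logarithm.

Fourth, the first algorithm tolerates misspecification and noise. At fixed rank, its sample complexity is that of a single $n$-armed bandit, up to logarithmic factors.

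### 1.1 Relationship to Earlier Literature

One line of work studies payoff queries without rank assumptions. Zero-sum games can be solved with $O(n\log n/\varepsilon^2)$ randomized queries (Grigoriadis and Khachiyan 1995), and a similar bound holds for coarse correlated equilibria (Goldberg and Roth 2016). These bounds are uninformative at high accuracy. General two-player games need $n^{2-o(1)}$ queries even at a small constant accuracy (Göös and Rubinstein 2018). Maiti et al. (2023) solve zero-sum games exactly with $\widetilde O(nk^5)$ queries when the optimal strategies together use at most $k$ actions per player. This gives $\widetilde O(nr^5)$ when the equilibrium is unique, but $k$ can equal $n$ at rank one. Completion methods require incoherence on both sides (Candès and Recht 2009) or, with adaptive sampling, on one side (Krishnamurthy and Singh 2013).

The closest algorithmic idea is due to Goldberg and Roth (2016), who solve a model game, test its equilibrium, and revise the model. Their number of revisions is bounded through the description length, which here is at least linear in $n$. We need $O(r)$ revisions. Our model is fiber interpolation (Goreinov et al. 1997, Caiafa and Cichocki 2010), and each counterexample raises a rank, as in Beimel et al. (2000). Small supports in low-rank games are due to Lipton et al. (2003) and Stein et al. (2008). Our cutting planes use the argument of Hart and Schmeidler (1989), as do Papadimitriou and Roughgarden (2008) and Jiang and Leyton-Brown (2015). The difference is that our space is unknown and grows during the search.

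The lower bound uses planar embeddings of paths (Hirsch et al. 1989, Chen and Deng 2009) and the simulation of fixed-point problems by games (Daskalakis et al. 2009, Chen et al. 2009, Babichenko 2016). Our addition is a reading device of rank $O(r)$ that hides each of $\Theta(r)$ pointers among $\Theta(nr^{m-1})$ entries.

## 2 Our Approach: Interpolate and Then Verify

### 2.1 Query Model and Objectives

A game consists of tensors $U_1,\dots,U_m:[n]^m\to\mathbb R$, extended multilinearly to mixed strategies. A query at a profile $a$ returns $U_1(a),\dots,U_m(a)$. We count queries and place no limit on computation. Throughout, $m\ge2$ is fixed, and implicit constants depend only on $m$.

The *regret vector* $g(a)\in\mathbb R^{mn}$ has coordinates
$$g(a)_{k,i}=U_k(i,a_{-k})-U_k(a).$$
A distribution $\mu$ on profiles is an *$\varepsilon$-coarse correlated equilibrium* ($\varepsilon$-CCE) if every coordinate of $\mathbb E_\mu g(a)$ is at most $\varepsilon$. It is an *$\varepsilon$-Nash equilibrium* if it is also a product distribution. A product distribution is *$\gamma$-well-supported* if every action played is within $\gamma$ of a best response.

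In a two-player zero-sum game with $U_1=A$, the marginals $x,y$ of an $\varepsilon$-CCE satisfy
$$\max_i(Ay)_i-\min_j(x^\top A)_j\le2\varepsilon, \tag{1}$$
by adding the two players' constraints. They therefore form a $2\varepsilon$-Nash equilibrium.

### 2.2 A Model Built from Few Fibers

A *mode-$k$ fiber* is a vector $U_p(\cdot,a_{-k})\in\mathbb R^n$. For each $k$, the learner stores linearly independent mode-$k$ fibers, with span $W_k$. It also stores a set $B_k\subseteq[n]$ such that restriction from $W_k$ to $\mathbb R^{B_k}$ is bijective. Initially $W_k=\{0\}$ and $B_k=\emptyset$.

Let $P_kf$ be the element of $W_k$ that agrees with $f$ on $B_k$, and write $(P_kf)(i)=\sum_{b\in B_k}P_k(i,b)f(b)$. The learner knows the payoffs on the *core* $B_1\times\dots\times B_m$ and defines the *model*
$$\widehat U_p(a)=\sum_{b\in B_1\times\dots\times B_m}U_p(b)\prod_{k=1}^mP_k(a_k,b_k).$$
Every mode-$k$ fiber of the model lies in $W_k$. The model may be wrong at unqueried entries, but each detected error can be repaired.

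**Lemma 1 (Repair).** *Suppose that $|B_k|\le\rho$ for all $k$ and that $\widehat U_p(a)\ne U_p(a)$ at a known profile $a$. With at most $n+m(\rho+1)^{m-1}$ queries, the learner can raise the dimension of some $W_k$ by one and update the model.*

## 3 Algorithms

### 3.1 Verifying an equilibrium

The first algorithm checks exactly the entries on which its candidate depends.

> **Algorithm 1.** Repeat:
> 1. Compute a Nash equilibrium $x$ of the model in which player $k$ uses at most $\dim W_k+1$ actions.
> 2. For every $k$, query all profiles $(i,a_{-k})$ with $i\in[n]$ and $a_{-k}$ in the support of $x_{-k}$.
> 3. If all answers agree with the model, return $x$. Otherwise repair one error.

### 3.2 Verifying one profile at a time

A repair can change the whole support, so Algorithm 1 may lose a round of work. The constraints defining a CCE are linear, which allows verified information to accumulate.

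Let $\Lambda$ be the probability simplex in $\mathbb R^{mn}$, and let $\Pi$ be the orthogonal projection onto $L=\bigoplus_k(W_k+\mathbb R\mathbf 1)$. The regret vectors $\widehat g(a)$ of the model lie in $L$. For a set $V$ of profiles, let $\operatorname{gap}(V)$ be the least real $\varepsilon$ for which $V$ supports an $\varepsilon$-CCE. By the minimax theorem,
$$\operatorname{gap}(V)=\max_{\lambda\in\Lambda}\min_{a\in V}\langle g(a),\lambda\rangle, \tag{2}$$
with $\operatorname{gap}(\emptyset)=\infty$.

> **Algorithm 2.** Start with $V=\emptyset$. While $\operatorname{gap}(V)>\varepsilon$:
> 1. Let $z$ be the centroid of $K=\{z\in\Pi\Lambda:\langle g(a),z\rangle\ge0\text{ for all }a\in V\}$.
> 2. Choose $a$ with $\langle\widehat g(a),z\rangle\le0$, and query $(i,a_{-k})$ for all $i$ and $k$.
> 3. If all answers agree with the model, add $a$ to $V$. Otherwise repair one error.
>
> Return an $\varepsilon$-CCE supported on $V$.

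Both algorithms verify their output on true payoffs. Their correctness therefore holds whatever the rank.

## 4 Theoretical Results

### 4.1 Assumption

**Assumption 1 (Low rank).** Payoffs lie in $[-1,1]$. For all $p$ and $k$, the mode-$k$ fibers of $U_p$ span a space of dimension at most $r$, where $1\le r\le n$.

For two players, this says that each payoff matrix has rank at most $r$. In general it holds whenever each $U_p$ is a sum of $r$ rank-one tensors.

### 4.2 Nash equilibria

**Theorem 1 (Upper bound).** *Under Assumption 1, Algorithm 1 returns an exact Nash equilibrium after $O(nr^m)$ queries.*

**Theorem 2 (Lower bound).** *There are $c>0$ and $r_0$, depending only on $m$, such that the following holds for $n\ge r\ge r_0$. Suppose that a randomized algorithm returns an $r^{-(4m+17)}$-Nash equilibrium with probability at least $2/3$ on every game satisfying Assumption 1. Then it makes at least $c\min\{nr^m,n^m\}$ queries in the worst case. This remains true when each payoff tensor is a sum of $r$ rank-one tensors.*

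Sections EC.1 and EC.2 contain the proofs. For $r<r_0$, a game that rewards one hidden action of one player has rank one and needs $\Omega(n)$ queries. Since no query need be repeated, the complexity is $\Theta(\min\{nr^m,n^m\})$ at every rank.

Checking one equilibrium with supports of size $O(r)$ costs $O(nr^{m-1})$ queries. Theorem 2 shows that the further factor $r$ in Algorithm 1 is unavoidable.

### 4.3 Zero-sum games and coarse correlated equilibria

**Theorem 3.** *Under Assumption 1:*

*(i) For $\varepsilon\in(0,1]$, Algorithm 2 returns an $\varepsilon$-CCE after $O(nr\log(2r/\varepsilon)+r^m)$ queries. In a two-player zero-sum game, $O(nr\log(2r/\varepsilon))$ queries give an $\varepsilon$-Nash equilibrium.*

*(ii) For all large $r$ and $\varepsilon<1/(4r)$, either task requires $\Omega(nr)$ queries for success probability $2/3$, even in two-player zero-sum games.*

The proof is in Section EC.3. At accuracy $r^{-25}$ and with $r\le\sqrt n$, two-player games thus cost $\Theta(nr^2)$ queries in general and $O(nr\log r)$ when they are zero-sum.

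### 4.4 Misspecification and noise

**Theorem 4.** *Let $U$ satisfy Assumption 1. Suppose that queries are answered from a fixed game $\widetilde U$ whose entries are within $\eta\in(0,1]$ of those of $U$. Put $R=1+\lceil mr\log_2(2/\eta)\rceil$. Given $r$ and $\eta$, a deterministic algorithm finds an $O(R^m\eta)$-Nash equilibrium of $U$ with $O(nR^m)$ queries.*

*Consequently, suppose that queries return independent samples in $[-1,1]^m$ with the correct means. Then $\widetilde O(nr^{3m}/\varepsilon^2)$ samples give an $\varepsilon$-Nash equilibrium with probability $1-\delta$, where $\widetilde O$ hides powers of $\log(n/(\varepsilon\delta))$.*

The proof is in Section EC.4.

**Remark 1 (What is not settled).** For *exact* equilibria of zero-sum games, our bounds are $\Omega(nr)$ and $O(nr^2)$, and we do not close this gap. Theorem 3 leaves a logarithmic factor, and we do not show that its $r^m$ term is needed. The power of $r$ in Theorem 4 is not claimed to be optimal.

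# Electronic Companion: Proofs

Write $\rho=mr$. Each $W_k$ is spanned by fibers of the $m$ payoff tensors, so $\dim W_k\le\rho$. Algorithms 1 and 2 therefore make at most $m\rho$ repairs. By Lemma 1, these cost $O(nr+r^m)$ queries in total.

## EC.1 Proof of Theorem 1

We first check that Step 1 is possible. Take any Nash equilibrium $x$ of the model. By Carathéodory's theorem, each $x_k$ can be replaced by a distribution on at most $\dim W_k+1$ points of its support that has the same inner product with every vector of $W_k$. All mode-$k$ fibers of the model lie in $W_k$, so no pure action's expected payoff changes. The new profile is still an equilibrium.

At termination, every pure action of every player $k$ has the same payoff against $x_{-k}$ in the model and in the true game. Hence $x$ is a true equilibrium. There are at most $m\rho+1$ rounds, and Step 2 costs at most $mn(\rho+1)^{m-1}$ queries in each. ∎

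### EC.1.1 Proof of Lemma 1

For $b\in B_1\times\dots\times B_{k-1}$, let $f_{k,b}=U_p(b,\cdot,a_{k+1},\dots,a_m)$. Applying $P_1,\dots,P_m$ one mode at a time gives the telescoping identity
$$U_p(a)-\widehat U_p(a)=\sum_{k=1}^m\sum_b\Big(\prod_{l<k}P_l(a_l,b_l)\Big)\,(f_{k,b}-P_kf_{k,b})(a_k). \tag{3}$$
Query the grid $\prod_k(B_k\cup\{a_k\})$, which has at most $m(\rho+1)^{m-1}$ points outside the core. This reveals every *residual* $(f_{k,b}-P_kf_{k,b})(a_k)$. By (3), one of them is nonzero.

Query that fiber $f$ in full, add it to $W_k$, and add $a_k$ to $B_k$. Restriction remains bijective because $f-P_kf$ vanishes on the old $B_k$ but not at $a_k$. The new core lies in the queried grid. ∎

## EC.2 Proof of Theorem 2

**Proof sketch.** We hide a permutation and ask for the preimage of $0$. The permutation defines a planar field with one singular cell, located at that preimage. Every equilibrium of our game points to this cell, while each entry of the permutation is visible at only a constant number of profiles.

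Let $Z=\{0,\dots,s-1\}$, and let $\Omega$ be a set of size $H$. A *search instance* consists of a permutation $\sigma$ of $Z$ and keys $\omega_i\in\Omega$ for $i\ne0$. A triple $(j,i,\omega)$ is *marked* if $i=\sigma(j)\ne0$ and $\omega=\omega_i$. A *test* reveals whether one triple is marked. Put $j^*=\sigma^{-1}(0)$.

**Lemma 2 (Search).** *For all large $s$, returning a number within $2$ of $j^*$ with probability $2/3$ on every instance requires more than $s^2H/110$ tests.*

**Lemma 3 (Encoding).** *There is $C=C(m)\ge16$ with the following property. Let $s\ge C$, $n\ge Cs^{m/(m-1)}$, $h=\lfloor n/(8s)\rfloor$ and $\Omega=[s]^{m-1}\times[h]$. Each search instance defines a game with $n$ actions per player such that:*

1. *payoffs lie in $[-1,1]$, and each payoff tensor is a sum of at most $Cs$ rank-one tensors;*
2. *a payoff query can be answered with at most one test;*
3. *a rule independent of the instance maps every $s^{-(4m+17)}$-Nash equilibrium to a number within $2$ of $j^*$.*

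To prove the theorem, take $s=\lfloor\min\{r/C,(n/C)^{(m-1)/m}\}\rfloor$, which is large when $r_0$ is large. The games of Lemma 3 satisfy Assumption 1, and $r^{-(4m+17)}\le s^{-(4m+17)}$. By Lemma 2, the number of queries exceeds
$$\frac{s^{m+1}h}{110}\ge\frac{ns^m}{1760}=\Omega(\min\{nr^m,n^m\}).\qquad∎$$

### EC.2.1 Proof of Lemma 2

Suppose that $Q\le s^2H/110$ tests suffice. Then some deterministic algorithm that never repeats a test succeeds with probability at least $2/3$ on a uniformly random instance. Let $Y$ count the marked triples it finds, and let $b=\lceil s/10\rceil$.

The times of its first $b$ positive answers determine the $b$ triples tested at those times. Any $b$ distinct triples are all marked with probability at most $H^{-b}(s-b)!/s!\le(2/(sH))^b$. Hence
$$\Pr(Y\ge b)\le\binom Qb\Big(\frac2{sH}\Big)^b\le\Big(\frac{20eQ}{s^2H}\Big)^b\le2^{-b},\qquad \mathbb EY\le b+s2^{-b}.$$

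Draw $I$ independently and uniformly from $Z\setminus\{0\}$. Obtain $\sigma'$ from $\sigma$ by exchanging the values $0$ and $I$, and keep the keys. The new instance is also uniform and independent of $I$. The two instances differ only in their marked triple with second coordinate $I$. The two runs thus differ only if one of them finds that triple of its own instance, which has probability at most $2\mathbb EY/(s-1)$.

If the runs agree and both succeed, then $|\sigma^{-1}(I)-j^*|\le4$. This has probability at most $8/(s-1)$. Both runs succeed with probability at least $1/3$, so
$$\frac13\le\frac{2\mathbb EY+8}{s-1}\le\frac15+o(1),$$
a contradiction. ∎

### EC.2.2 Proof of Lemma 3

We use the following form of matching pennies twice.

**Lemma 4.** *Let $q_1,\dots,q_t$, with $t\ge2$, be distributions on $N$ points, and let $\kappa<1/N$. Suppose that for $p\ge2$, $q_p$ is supported where $q_{p-1}\ge\max q_{p-1}-\kappa$. Suppose also that $q_1$ is supported where $q_t\le\min q_t+\kappa$. Then every probability is within $\kappa$ of $1/N$.*

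*Proof.* Since $\max q_{p-1}>\kappa$, the support of $q_p$ lies in that of $q_{p-1}$. A maximizer of $q_t$ is therefore in the support of $q_1$, so $\max q_t-\min q_t\le\kappa$. Thus $q_t$ has full support, and so does every $q_p$. The first hypothesis now gives $\max q_p-\min q_p\le\kappa$ for $p<t$. ∎

**Step 1: A planar field.** Put $\beta_j=\sigma(j)$, $\alpha_i=\sigma^{-1}(i)$ for $i\ne0$, and $\alpha_0=0$. Divide $[0,s]^2$ into cells $(j,i)=[j,j+1]\times[i,i+1]$. Define a rightward flow across $\{j\}\times[i,i+1]$ and an upward flow across $[j,j+1]\times\{i\}$ by
$$f(j,i)=\mathbf 1[\alpha_i<j]-\mathbf 1[i<j],\qquad f'(j,i)=\mathbf 1[j<i]-\mathbf 1[\beta_j<i].$$
These vanish on the outer boundary. The net outflow of cell $(j,i)$ is $\mathbf 1[\alpha_i=j]-\mathbf 1[\beta_j=i]$. It is zero for $i\ne0$ and equals $\mathbf 1[j=0]-\mathbf 1[j=j^*]$ for $i=0$. Now reset $f(0,0)=f'(0,0)=1/2$. After this change, only cell $(j^*,0)$ has nonzero net outflow.

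Define a field $F$ of unit vectors as follows. At integer points its angle is $5\pi/4$, except at the origin, where it is $\pi/4$. The angle changes linearly by $-2\pi f$ going up a vertical side, and by $2\pi f'$ going right along a horizontal side. These rules agree modulo $2\pi$ at integer points.

The winding number of $F$ around a cell is minus its net outflow. Call the four flows of a cell its *type*. There are finitely many possible types, independently of $s$. For each type with winding number zero, fix a continuous unit-vector extension to the cell. For the other types, fix an arbitrary unit-vector extension.

By uniform continuity, there is an absolute integer $M\ge4$ such that each continuous extension varies by at most $0.1$ on squares of side $1/M$. Let $\Gamma=\{0,1/M,\dots,s\}$.

**Claim 1.** *Let $X_1,X_2\subseteq\Gamma$ each be one point or two adjacent points, and let $v\in\operatorname{conv}F(X_1\times X_2)$. Suppose that for $l=1,2$, $v_l>1/4$ implies $X_l=\{s\}$, and $v_l<-1/4$ implies $X_l=\{0\}$. Then $X_1\subseteq[j^*,j^*+1]$.*

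*Proof.* The set $X_1\times X_2$ lies in one cell. Suppose that this cell is not $(j^*,0)$, and pick $\xi\in X_1\times X_2$. Then $\|v-F(\xi)\|\le0.1$. Hence $F_l(\xi)\ge1/2$ forces $\xi_l=s$, and $F_l(\xi)\le-1/2$ forces $\xi_l=0$. Since $F(\xi)$ is a unit vector, $\xi$ is on the outer boundary. We exclude each possibility.

- At the origin, $F_1=1/\sqrt2$ would force $\xi_1=s$.
- If $\xi_1=0$ and $0<\xi_2<1$, we need $F_1<1/2$ and $|F_2|<1/2$, and hence $F_1<-\sqrt3/2$. But the angle lies in $[-3\pi/4,\pi/4]$, so $F_1\ge-1/\sqrt2$.
- If $\xi_2=0$ and $0<\xi_1<1$, we likewise need $F_2<-\sqrt3/2$. But the angle lies in $[\pi/4,5\pi/4]$.
- Elsewhere on the boundary, $F=-(1,1)/\sqrt2$, which would force $\xi$ to be the origin. ∎

**Step 2: Agents that evaluate the field.** We define a game among $O(1)$ independent *agents*, each hosted by one of the $m$ players. An agent's payoff is a sum of terms, and the agents in any one term have distinct hosts. Below, $l\in\{1,2\}$ is an axis and $c\in\{0,1\}$ is a parity. Write each $t\in Z$ with $m-1$ digits in base $D=\lceil s^{1/(m-1)}\rceil$.

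- **Driver $l$** (player 1) chooses $d_l\in\{0,s\}$. Its payoff is given last. Put $z_l=\mathbb Ed_l$.
- **Head $l$** (player $m$) chooses $\xi\in\Gamma$ and earns $2\xi d_l-\xi^2$.
- **Selector $(l,c)$** (player $m$) chooses $t\in Z$ of parity $c$ and earns $2(t+\frac12)d_l-(t+\frac12)^2$.
- **Reader $(l,c,k)$** (player $k$, for $k<m$) chooses a digit and a number $u_k\in[s]$. It earns $1$ if its digit is the $k$th digit of the action of selector $(l,c)$. It loses $1$ if its auditor chooses $u_k$.
- **Auditor $(l,c,k)$** (player $m$) chooses a number in $[s]$ and earns $1$ if this equals $u_k$.
- **Seeker $(l,c)$** (player $m$) chooses $\bot$, with *label* $0$, or $(\ell,w)\in Z\times[h]$, with label $\ell$. The action $\bot$ earns $\tau=\frac12(2s)^{1-m}$. Suppose that the digits of its readers spell $t\in Z$, and put $\omega=(u_1,\dots,u_{m-1},w)$. Then $(\ell,w)$ earns $1$ if $(t,\ell,\omega)$ is marked, for $l=1$, or if $(\ell,t,\omega)$ is marked, for $l=2$. In all other cases it earns $0$.
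- **Comparators** (player 1). For each parity pair $(c,c')$, let $j,i$ be the actions of selectors $(1,c),(2,c')$, and let $\beta,\alpha$ be the labels of the corresponding seekers. For each of the four quantities $y=\alpha-j,\ i-j,\ \beta-i,\ i+j$, a comparator chooses $e\in\{-1,0,1\}$ and earns $2ey-e^2$.
- **Locator $l$** (player 1) earns $1$ for naming the pair $(t\bmod2,\ \xi-t)$, where $\xi$ is the action of head $l$ and $t=\min\{\lfloor\xi\rfloor,s-1\}$. It has $2(M+1)$ actions.
- **The table** (player $m$) lists one action for each comparator and locator. It earns the number of matches.

The signs of $\alpha_i-j$, $i-j$, $\beta_j-i$ and $i+j$ determine the type of cell $(j,i)$. A list therefore names a parity pair, a position inside a cell, and, through that pair's comparators, a type. Attach to the list the value of the field at that position for that type, or any unit vector if the signs name no type. Driver $l$ earns $0$ from $d_l=0$, and the $l$th coordinate of the table's vector from $d_l=s$.

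**Claim 2.** *For large $s$, every $(\tau/2)$-well-supported equilibrium of the agents has $|z_1-j^*|\le5/4$.*

*Proof.* Head $l$ has expected payoff $z_l^2-(\xi-z_l)^2$. Points at distance at least $1/M$ from $z_l$ lose at least $3/(4M^2)$. Its support $X_l$ thus consists of points at distance less than $1/M$ from $z_l$. Likewise, if $t\in Z$ and $|z_l-t-\frac12|\le\frac34$, then selector $(l,t\bmod2)$ plays $t$ surely, since every other action loses at least $1$.

Suppose that a selector plays $t$ surely. Its readers then play the digits of $t$. Apply Lemma 4 to the laws of $u_k$ and of the auditor's action, with $\kappa=\tau/2$. Every value of $u_k$ has probability at least $1/(2s)$. By independence, every tuple $(u_1,\dots,u_{m-1})$ has probability at least $2\tau$.

At most one marked triple is associated with $t$ on the given axis. If there is one, the corresponding action of the seeker earns at least $2\tau$, and all others earn at most $\tau$. If there is none, $\bot$ earns $\tau$ and all others earn $0$. In both cases the seeker surely reports $\beta_t$ for $l=1$, and $\alpha_t$ for $l=2$.

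A comparator with deterministic inputs plays $\operatorname{sign}(y)$ surely. A locator names only pairs that arise from $X_l$. The table lists only actions that are played, because replacing an unplayed one gains at least $1/3$.

Every list in the table's support therefore comes from some $\xi\in X_1\times X_2$. The cell assigned to $\xi$ by the locators has its center within $\frac12+\frac1M\le\frac34$ of $(z_1,z_2)$ in each coordinate. Its selectors, seekers and comparators are thus correct, and the list's vector is $F(\xi)$.

The table's mean vector $v$ consequently lies in $\operatorname{conv}F(X_1\times X_2)$. If $v_l>1/4$, then $z_l=s$ and $X_l=\{s\}$. If $v_l<-1/4$, then $X_l=\{0\}$. Claim 1 completes the proof. ∎

**Step 3: From agents to players.** Add at least one dummy agent with zero payoff to each player, so that all players host the same number $N=O(1)$ of agents. Player $p$ chooses an agent index $\nu_p\in[N]$ and an action of that agent. The four seekers have at most $n/2+4$ actions together, and the other non-dummy agents have $O(Ds)=O(s^{m/(m-1)})$. For large $C$, the dummies can pad each player to exactly $n$ actions.

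Let $\zeta=s^{-(m+4)}$. Player $p\ge2$ receives $\mathbf 1[\nu_p=\nu_{p-1}]$, and player $1$ receives $-\mathbf 1[\nu_1=\nu_m]$. Each player also receives the terms of its chosen agent. A term involving $t$ other agents is multiplied by $\zeta N^t$ if all of them are chosen by their hosts, and by zero otherwise. Each agent's terms have total magnitude $O(s^2)$. The final game is obtained by halving all payoffs, which places them in $[-1,1]$.

Only the seekers' rewards for marked triples depend on the instance, and each profile involves at most one triple. This proves part 2.

These rewards occupy $O(s)$ entries, each of which is a rank-one tensor. Every other term involves a single agent, or two agents of which one has $O(s)$ actions. Each is thus a sum of $O(s)$ rank-one tensors. The index payoffs add $N$ more. This proves part 1.

For part 3, take an $\varepsilon$-Nash equilibrium with $\varepsilon=s^{-(4m+17)}$. Delete all actions more than $\sqrt\varepsilon$ from a best response, and renormalize. By Markov's inequality, each strategy moves by at most $\sqrt\varepsilon$ in total variation. The result is $4m\sqrt\varepsilon$-well-supported. For large $s$, it is therefore $\zeta^2$-well-supported in the game before halving.

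The laws of $\nu_1,\dots,\nu_m$ satisfy Lemma 4 with $\kappa=O(\zeta s^2)$. Every agent is thus chosen with probability $1/N+O(\zeta s^2)$. Give each agent its conditional strategy. Up to a constant depending only on the agent, the player's payoff from any action of that agent is $\zeta$ times the agent's payoff, with error $O(\zeta^2s^4)$. The agents are therefore in a $\gamma$-well-supported equilibrium with
$$\gamma=\zeta+O(\zeta s^4)=O(s^{-m})\le\tau/2.$$
Claim 2 applies. The deletion changed the conditional mean of $d_1$ by $O(s\sqrt\varepsilon)=o(1)$. In the original equilibrium, that conditional mean is therefore within $2$ of $j^*$. ∎

## EC.3 Proof of Theorem 3

**Proof sketch.** We track $\phi=\operatorname{vol}(K)/\operatorname{vol}(\Pi\Lambda)$. It cannot be small before termination. Each accepted profile reduces it by a constant factor, and each repair increases it by a factor $O(r)$ at most.

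Since $\mathbf 1\in L$, the polytope $\Pi\Lambda$ is full-dimensional in $\{z\in L:\langle\mathbf 1,z\rangle=1\}$. Volumes are taken there, in dimension $d=\dim L-1<\bar d:=m(\rho+1)$. Each $a\in V$ had $g(a)=\widehat g(a)$ when it was accepted, and $L$ only grows. Hence $g(a)\in L$, and $\langle g(a),\Pi\lambda\rangle=\langle g(a),\lambda\rangle$.

**Step 1: The required profile exists.** Write $z=\Pi\lambda$ and $\lambda_{k,i}=w_kx_k(i)$, where each $x_k$ is a distribution. For $a\sim x_1\otimes\dots\otimes x_m$,
$$\mathbb E\langle\widehat g(a),z\rangle=\mathbb E\langle\widehat g(a),\lambda\rangle=\sum_kw_k\big(\widehat U_k(x)-\widehat U_k(x)\big)=0.$$
Some $a$ therefore has $\langle\widehat g(a),z\rangle\le0$.

**Step 2: A floor on $\phi$.** If $\operatorname{gap}(V)>\varepsilon$, then (2) gives $z^*\in\Pi\Lambda$ with $\langle g(a),z^*\rangle>\varepsilon$ for all $a\in V$. These functionals are at least $-2$ on $\Pi\Lambda$. Thus $K$ contains $(1-\varepsilon/3)z^*+(\varepsilon/3)\Pi\Lambda$, and $\phi\ge(\varepsilon/3)^{\bar d}$.

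**Step 3: Acceptances.** Suppose that $a$ is accepted and the algorithm continues. Then $\langle g(a),\cdot\rangle$ is nonpositive at the old centroid and positive at some $z^*$, so it is not constant. Grünbaum's (1960) theorem states that a closed halfspace containing the centroid of a convex body contains at least $1/e$ of its volume. Hence $\phi$ is multiplied by at most $1-1/e$.

**Step 4: Repairs.** A repair either leaves $L$ unchanged or adds one dimension. In the second case, the new $\Pi\Lambda$ projects orthogonally onto the old one, and the new $K$ is the preimage in it of the old $K$.

The length of the segment above a point is a nonnegative concave function on the old $\Pi\Lambda$. The region under its graph contains a cone with that base and the maximum height. Its mean is therefore at least $1/(d+1)$ of its maximum. Hence $\phi$ is multiplied by at most $d+1\le\bar d$.

If $T$ profiles are accepted in total, these steps give
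$$(1-1/e)^{T-1}\,\bar d^{\,m\rho}\ge(\varepsilon/3)^{\bar d},\qquad\text{so}\qquad T\le1+3\bar d\ln(3\bar d/\varepsilon).$$
There are at most $T+m\rho$ rounds, each with at most $mn$ queries apart from repairs. This proves the first claim of (i). The second follows from (1) and $r^2\le nr$.

**Step 5: The lower bound.** We hide one entry per row, as Dallant et al. (2024) do for saddle points. Take a search instance with $s=r$ and $H=\lfloor n/r\rfloor$. Index $r$ rows by $j\in Z$ and $rH$ columns by $(i,\omega)$. Set $A=-1$ at marked triples and throughout the remaining $n-r$ rows. Set $A=0$ elsewhere.

Row $j^*$ is zero, and $A$ has rank at most $r$. By (1), the row marginal of an $\varepsilon$-CCE has $x^\top A\ge-2\varepsilon$ coordinatewise. It thus puts mass at most $2\varepsilon$ on each row in $Z\setminus\{j^*\}$, and at most $2\varepsilon$ on the remaining rows together. Hence $x_{j^*}\ge1-2r\varepsilon>1/2$, which identifies $j^*$. By Lemma 2, more than $r^2H/110\ge nr/220$ queries are needed. ∎

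## EC.4 Proof of Theorem 4

Let $\theta=R\eta$ and $E=2m(2R)^{m-1}\theta$. Run Algorithm 1 on $\widetilde U$ with three changes:

- Only discrepancies larger than $E$ count as errors.
- A repair uses a fiber whose residual exceeds $2\theta$ in absolute value.
- After each repair, while some $|P_k(i,b)|>2$, replace $b$ by $i$ in $B_k$ and query the new core. This is the exchange step for barycentric spanners (Awerbuch and Kleinberg 2004).

As long as every $|B_k|\le R$, identity (3) and the bounds $|P_k(i,b)|\le2$ show that each error has a residual above $2\theta$.

Let $M_k$ be the square matrix of stored mode-$k$ fibers restricted to $B_k$. Put $\Phi_k=|\det M_k|/\theta^{|B_k|}$, which is initially $1$. A repair multiplies the determinant by the residual, by the Schur complement formula. An exchange multiplies it by $P_k(i,b)$, by Cramer's rule. Each such update in mode $k$ more than doubles $\Phi_k$.

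Suppose that $|B_k|\le R$. Then $M_k$ is within $R\eta=\theta$, in spectral norm, of a matrix of rank at most $mr$. All its singular values are at most $2R$, and all but $mr$ of them are at most $\theta$. Hence
$$\Phi_k\le(2R/\theta)^{mr}=(2/\eta)^{mr}<2^R.$$
Each mode therefore undergoes fewer than $R$ updates, and $|B_k|<R$ throughout. The total cost is $O(nR^m)$ queries. At termination, the model is within $E+\eta$ of $U$ on all profiles checked in the last round. The output is thus a $2(E+\eta)$-Nash equilibrium of $U$.

For noisy payoffs, average $\lceil2\eta^{-2}\ln(2mn^m/\delta)\rceil$ samples at each queried profile, and reuse the average on repeats. By Hoeffding's inequality and a union bound over all entries, the averages define a valid $\widetilde U$ with probability $1-\delta$. Take $\eta=c\,\varepsilon/(r\log(2r/\varepsilon))^m$ for a sufficiently small constant $c$. ∎
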